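\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{booktabs}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\mar}{\mathrm{MAR}}
\newcommand{\an}{\mathrm{AN}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pb}{\operatorname{\mathbb{P}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}

\title{\textbf{Undetectable attrition bias\\ in panels with refreshment samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
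\maketitle

\begin{abstract}
A refreshment sample allows one to test whether panel attrition is missing at random (MAR).
We ask how biased inverse probability weighting can be when the test does not reject, if attrition is additively nonignorable with an unknown link function.
We bound the bias of every bounded moment in terms of the Hellinger statistic of \citet{FK}, by an inequality that holds for all links at once.
In a location model of dimension $d\ge2$, we then find the exact order of the largest bias that can escape detection.
It is set by the tails of the first wave and exceeds the sampling error: it is $n^{-1/2}(\log n)^{d/2}$ for Gaussian tails and $n^{-\zeta/(2\zeta+2d)}$ for polynomial tails of index $\zeta$.
The Hellinger test detects every bias of larger order, although it is computed under the exponential link.
No test does better, even if the law of the panel is known, the selection probability is bounded away from zero, and the refreshment distribution has one unknown parameter.
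For Gaussian data, we also settle the case $d=1$ and give a dimension-free bound. For discrete data, we find the best constant.
\end{abstract}

\section{Introduction}

Researchers usually test selection on observables (missing at random, MAR) because they would like to use inverse probability weighting (IPW).
The value of such a test therefore depends on how much bias can remain when it does not reject.
A refreshment sample reveals the error that IPW makes in the second-period marginal distribution.
Panel parameters, however, depend on the joint distribution, and errors made in different first-period groups can cancel in the marginal.

The additively nonignorable (AN) model of \citet{HIRR} rules out exact cancellation.
It writes the selection probability as $G(k_1(z_1)+k_2(z_2))$ for a known link $G$; see also \citet{Bha} and \citet{Deng}.
For the exponential link, \citet{FHHKR} estimate the joint density by raking at the rate $n^{-1/2}$ in $L^1$.
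\citet{FK} test MAR using the Hellinger distance between the raked and the IPW distributions, and they derive the null distribution of this statistic.
The exponential link is chosen for convenience, and the choice of link is thought to matter little in practice; \citet{FKos} report simulations to this effect in a related model.
One might then expect a bias that passes the test to be of the order $n^{-1/2}$, whatever the true link.

We show that this is true for discrete data and false in standard continuous models, and we determine the correct order.
Theorem~\ref{thm:upper} bounds the IPW bias by the marginal discrepancy, uniformly over links.
Theorem~\ref{thm:lower} shows that, in location models, the order of this bound is attained under every continuous, strictly increasing link that is bounded away from zero, and by one fixed bounded moment.
Theorem~\ref{thm:test} concludes that the test of \citet{FK} is minimax rate-optimal when alternatives are measured by the bias they cause.
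Table~\ref{tab:rates} gives examples.
With two variables per period and tail index two, a bias of order $n^{-1/4}$ can be invisible to every test.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Tails of the first-period predictor of $Z_2\in\R^d$ & Largest undetectable bias\\
\midrule
Gaussian & $n^{-1/2}(\log n)^{d/2}$\\
Exponential & $n^{-1/2}(\log n)^{d}$\\
Polynomial, with density of order $|x|^{-d-\zeta}$ & $n^{-\zeta/(2\zeta+2d)}$\\
\bottomrule
\end{tabular}
\caption{The rate $r_n$ of Theorem~\ref{thm:test} for $d\ge2$.}
\label{tab:rates}
\end{table}

To our knowledge, this question has not been studied.
The minimax results for missingness assumptions in \citet{BS} and \citet{SWX} measure separation from the null through the observed-data distribution, whereas we measure it through the unobserved joint distribution.
The closest mathematical results are the stability estimates for divergence-regularized couplings of \citet{EN} and \citet{BEZ}.
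These are H\"older bounds in Wasserstein distance for a given divergence, which in our setting means a given link.
Our reduction to two hypotheses follows \citet{DL} and \citet{Low}.
The hypotheses themselves are built from a space-filling path with widening gaps. This device goes back to \citet{Osg}, and its role here resembles that of folded signal curves in \citet{Sha}.

Section~\ref{sec:framework} sets up the model.
Section~\ref{sec:main} contains the two bounds and their consequences for testing, and Section~\ref{sec:conclusion} discusses their scope.
The Appendix treats Gaussian and discrete data.

\section{Framework}\label{sec:framework}

Let $F$ be the law of $(Z_1,Z_2)$, with marginals $F_1$ and $F_2$.
For each of $n_1$ independent units, we observe $Z_1$, an indicator $S$ of staying in the panel, and, if $S=1$, also $Z_2$.
We further observe an independent sample of size $n_r$ from $F_2$, and we set $n=n_1+n_r$.
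We write $z$ and $y$ for values of $Z_1$ and $Z_2$, and $Ph$ for $\int h\,dP$. Define
\[
p(z,y)=\Pb(S=1\mid Z_1=z,Z_2=y),\qquad \pi(z)=\Pb(S=1\mid Z_1=z).
\]
Let $F_z$ be the law of $Z_2$ given $Z_1=z$, and let $K_z$ be the same conditional law among stayers.
The panel identifies $F_1$, $\pi$, and $K$. IPW estimates the distribution
\[
F_\mar(dz,dy)=F_1(dz)K_z(dy),
\]
whose second marginal (and its density) we denote by $t$.
Our two main objects are the total variation distances
\[
\Delta=\TV(F,F_\mar),\qquad \delta=\TV(F_2,t).
\]
The largest IPW bias of a moment $\E\varphi(Z_1,Z_2)$ with $|\varphi|\le1$ equals $2\Delta$.
The discrepancy $\delta$ is identified, and clearly $\delta\le\Delta$.

Let $F_\an$ be the raked distribution, that is, the Kullback--Leibler (KL) projection of $F_\mar$ on the laws with marginals $F_1,F_2$.\footnote{Raking is usually started from the law of the stayers. Its first half-step produces $F_\mar$, so the result is the same. In particular, $F_\an$ and $T$ depend only on $(F_1,K,F_2)$, and no model for $\pi$ is needed.}
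The population statistic of \citet{FK} is $T=\frac12\int(\sqrt{dF_\an}-\sqrt{dF_\mar})^2$.
Since $F_\an$ has second marginal $F_2$,
\begin{equation}\label{eq:T}
\delta\le\TV(F_\an,F_\mar)\le\sqrt{2T}.
\end{equation}
Under the exponential link, $F=F_\an$, and hence $\Delta\le\sqrt{2T}$.
We replace that link with a much weaker condition.

\begin{assumption}\label{ass:index}
There are a measurable real function $k$ and nondecreasing functions $G_z:\R\to(0,1]$ such that $p(z,y)=G_z(k(y))$.
\end{assumption}

Neither $k$ nor $G_z$ is known.
Taking $G_z(v)=G(k_1(z)+v)$ gives the AN model with an arbitrary nondecreasing link.
The assumption also allows the link to vary with the first-period data.

\section{Undetectable bias}\label{sec:main}

\subsection{A bound for all links}

Call $h$ a \emph{threshold function} if $h=\one\{k<v\}+u\one\{k=v\}$ for some $v\in\R$ and $u\in[0,1]$.
Under any probability measure, and for any $s\in(0,1)$, some threshold function has mean $s$.
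Let $\Delta_z=\TV(F_z,K_z)$, so that $\Delta=\int\Delta_z\,F_1(dz)$.

\begin{lemma}\label{lem:threshold}
Under Assumption~\ref{ass:index}, every threshold function $h$ satisfies
\[
F_zh-K_zh\ge\Delta_z\min\{K_zh,1-K_zh\}.
\]
Consequently, $\int\Delta_z\min\{K_zh,1-K_zh\}\,F_1(dz)\le\delta$.
\end{lemma}

\begin{proof}
By Bayes' rule, $r=dF_z/dK_z=\pi(z)/G_z(k)$, which is a nonincreasing function of $k$.
Also, $\Delta_z=K_z(r-1)_+=K_z(1-r)_+$.
Let $v$ be the threshold of $h$.

If $\pi(z)/G_z(v)\ge1$, then $r\ge1$ wherever $h>0$.
Two nonincreasing functions of $k$ have nonnegative covariance, so
\[
F_zh-K_zh=K_z[(r-1)_+h]\ge\Delta_z\,K_zh.
\]
Otherwise $r<1$ wherever $h<1$, and the same argument for nondecreasing functions gives
\[
F_zh-K_zh=K_z[(1-r)_+(1-h)]\ge\Delta_z(1-K_zh).
\]
For the second claim, integrate over $z$ and use $F_2h-th\le\delta$.
\end{proof}

Thus the errors of different groups cannot cancel on a threshold function.
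One threshold function accounts for all the groups whose stayers it splits roughly in half, and it remains to count how many are needed.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:index} hold, and let $E_1,E_2,\dots$ be a measurable partition of the range of $Z_1$.
Suppose that for each $i$ there are a probability measure $\lambda_i$ and a number $\kappa_i>0$ such that every $z\in E_i$ satisfies
\[
\TV(K_z,\lambda_i)\le\tfrac12-\kappa_i\qquad\text{or}\qquad K_z\ge2\kappa_i\lambda_i.
\]
Then
\[
\Delta\le\sum_i\min\Big\{F_1(E_i),\frac{\delta}{\kappa_i}\Big\}
\le\sum_i\min\Big\{F_1(E_i),\frac{\sqrt{2T}}{\kappa_i}\Big\}.
\]
\end{theorem}

\begin{proof}
Choose a threshold function $h_i$ with $\lambda_ih_i=1/2$.
Either condition gives $\kappa_i\le K_zh_i\le1-\kappa_i$ on $E_i$.
By Lemma~\ref{lem:threshold}, $\int_{E_i}\Delta_z\,dF_1\le\delta/\kappa_i$.
This integral is also at most $F_1(E_i)$.
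Sum over $i$ and apply \eqref{eq:T}.
\end{proof}

For example, if all the $K_z$ share a common component of mass $\beta$, then $\Delta\le2\delta/\beta$ under every link.
Autoregressions with unbounded support have no such component, and we turn to them next.

\begin{assumption}\label{ass:location}
\begin{enumerate}[(i)]
\item Among stayers, $Z_2=\mu(Z_1)+U\in\R^d$, where $U$ is independent of $Z_1$, has a continuous positive density $f_U$, and satisfies $\E|U|^{2d}<\infty$.
\item Under $F_1$, the predictor $X=\mu(Z_1)$ has a density $f_X$ with
\[
b^{-1}\bar f(b|x|)\le f_X(x)\le\bar f(|x|),
\]
where $b\ge1$, the function $\bar f$ is positive and nonincreasing, and $\limsup_{s\to\infty}\bar f(2s)/\bar f(s)<2^{-d}$.
\end{enumerate}
\end{assumption}

Both parts concern only the identified objects $F_1$ and $K$.
Part (i) is a location model with an arbitrary regression function.
Part (ii) covers all the tails in Table~\ref{tab:rates}, including normal laws with any mean and any nonsingular covariance matrix.
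Define
\[
L(\varepsilon)=\inf\{s\ge0:\bar f(s)\le\varepsilon\},
\]
which tends to infinity as $\varepsilon\to0$.
Below, $c$ and $C$ are positive constants that may change from line to line.

\begin{proposition}\label{prop:location}
Under Assumptions~\ref{ass:index} and \ref{ass:location}, there are $C$ and $\varepsilon_0>0$, depending only on $f_U$ and $\bar f$, such that
\begin{equation}\label{eq:modulus}
\Delta\le C(\delta+\varepsilon)L(\varepsilon)^d\qquad\text{for all }0<\varepsilon\le\varepsilon_0.
\end{equation}
\end{proposition}

\begin{proof}
Translation is continuous in $L^1$.
Hence we can partition $\R^d$ into congruent cubes so small that $\TV(K_z,K_{z'})\le1/4$ whenever $\mu(z)$ and $\mu(z')$ lie in the same cube.
Apply Theorem~\ref{thm:upper} to their preimages, with $\kappa_i=1/4$.
Write $L=L(\varepsilon)$.
The cubes that meet the ball of radius $2L$ contribute at most $C\delta L^d$.
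For small $\varepsilon$, the others contribute at most
\[
F_1(|X|>2L)\le C\sum_{i\ge1}(2^iL)^d\bar f(2^iL)\le CL^d\bar f(2L)\le C\varepsilon L^d,
\]
because the terms of the series decrease geometrically.
\end{proof}

\subsection{Sharpness}

Call a link $G$ \emph{regular} if it is a continuous, strictly increasing map of $\R$ onto an interval $(p_-,p_+)$ with $0<p_-<p_+\le1$.
The interval may be arbitrarily short.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, let $F_1$ and $K$ satisfy Assumption~\ref{ass:location}, and let $G$ be any regular link.
There are a function $\varphi$ with $|\varphi|\le1$, a function $\nu$ with $\nu/t$ bounded, and a constant $c>0$ with the following property.
For all sufficiently small $\varepsilon$ and all $\tau\in(0,\varepsilon/b]$, there is an AN model with link $G$ and the given $F_1$ and $K$ in which $F_2$ has density $t+\tau\nu$ and
\[
F\varphi-F_\mar\varphi\ge c\,\tau L(\varepsilon)^d.
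\]
\end{theorem}

The idea is to arrange first-period groups along a path and let each group move a mass of order $\tau$ one step forward.
The refreshment sample sees only the two ends, while the bias grows with the length of the path.
An AN model, however, is determined by its marginals, so we cannot prescribe its route.
A regular link limits how much mass each group can move, and we use this to make shortcuts infeasible.
We need a path that fills a positive fraction of a cube without its distant parts coming close, and an existence result for AN models.

\begin{lemma}\label{lem:path}
For each integer $m\ge1$, there are an integer $\ell=\ell_m\in[4^m-1,\,2(4^m-1)]$, a self-avoiding nearest-neighbor path in $\{0,\dots,\ell\}^d$ from $0$ to $\ell e_2$, and labels $J(x)$ on its nodes with the following properties.
The labels are nondecreasing along the path, start at $0$, end at $J_*=4^{dm}-1$, and satisfy
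\begin{equation}\label{eq:distortion}
|J(x)-J(x')|\le D(|x-x'|),\qquad D(s):=(2+2s)^{2d}.
\end{equation}
\end{lemma}

\begin{proof}
The $d$-dimensional Hilbert curve of order $2m$ \citep{Butz} is an enumeration $H(0),\dots,H(J_*)$ of $\{0,\dots,4^m-1\}^d$ with three properties.
Consecutive points are neighbors.
It runs from $0$ to an adjacent corner, which we take to be $(4^m-1)e_2$.
For $0\le j\le m$, each block of indices $\{i4^{dj},\dots,(i+1)4^{dj}-1\}$ fills one cube of the grid with side $4^j$.

Apply to each coordinate the strictly increasing map
\[
\sigma(u)=\sum_{j\ge0}2^j\lfloor u/4^j\rfloor\in[u,2u],
\]
and set $\ell=\sigma(4^m-1)$.
Join $\sigma(H(i))$ to $\sigma(H(i+1))$ by the axis-parallel lattice segment between them.
Give the label $i$ to all points of this segment except the last, and give the label $J_*$ to the end of the path.
The path is self-avoiding because it is the image of the Hilbert polygon under a homeomorphism.

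Suppose that $x$ and $x'$ have labels $i$ and $i'>i+4^{dj}$.
The grid cubes of side $4^j$ containing $H(i)$ and $H(i+1)$ coincide or share a face, so their union is a box.
The same holds for $i'$, with a single cube if $i'=J_*$.
Since $i'-(i+1)\ge4^{dj}$, the two boxes are disjoint, and so they are separated in some coordinate.
In that coordinate, $\lfloor u/4^j\rfloor$ is strictly larger on one box than on the other.
Therefore $|x-x'|\ge2^j$.
Now let $j\ge0$ be the smallest integer with $2^j>|x-x'|$.
Then $|J(x)-J(x')|\le(2^j)^{2d}\le D(|x-x'|)$.
\end{proof}

The next lemma is a version of the existence result of \citet{HIRR}.
Its proof adapts a standard compactness argument \citep[see][Lemma 2.3]{BEZ} to bounded weights.

\begin{lemma}\label{lem:exist}
Let $P$ be a finite measure on the pairs $(z,y)$ that is equivalent to a product of probability measures.
Let $\psi$ be a continuous increasing map of $\R$ onto a bounded interval $(w_-,w_+)$, and let $\bar w(z,y)$ take values in a compact subset of this interval.
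Then there are measurable real functions $v_1,v_2$ such that $\psi(v_1(z)+v_2(y))P$ and $\bar wP$ have the same marginals.
\end{lemma}

\begin{proof}
Let $\Psi'=\psi$.
We minimize the convex functional $I(v)=\int\{\Psi(v)-\bar wv\}\,dP$ over the functions $v\in L^1(P)$ of the form $v_1(z)+v_2(y)$, where $v_1$ and $v_2$ need not be integrable.
The condition on $\bar w$ gives $\Psi(v)-\bar wv\ge c|v|-C$, so a minimizing sequence is bounded in $L^1(P)$.
By the theorem of \citet{Kom}, an $L^1$-bounded sequence has a subsequence whose Ces\`aro means $v^i$ converge almost everywhere to some $v\in L^1(P)$.
By convexity and Fatou's lemma, $I(v)$ is at most the infimum.

By Fubini's theorem, there is a point $(z_0,y_0)$ such that $v^i$ has a finite limit at $(z_0,y_0)$, at $(z,y_0)$ for almost every $z$, and at $(z_0,y)$ for almost every $y$.
Passing to the limit in
\[
v^i(z,y)=v^i(z,y_0)+v^i(z_0,y)-v^i(z_0,y_0)
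\]
shows that $v$ is additive almost everywhere, and hence a minimizer.
Since $\psi$ is bounded, we may differentiate $I$ at $v$ in the direction of any bounded function $u$ of $z$ alone or of $y$ alone.
This gives $\int\{\psi(v)-\bar w\}u\,dP=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The function $\psi(v)=1/G(-v)$ increases from $w_-=1/p_+\ge1$ to $w_+=1/p_-$. Set
\[
w_c=\frac{w_++w_-}2,\qquad \omega=\frac{w_+-w_-}2,\qquad
\theta=\frac{\omega}{2w_+}\min_{|u|\le1+\sqrt d}f_U(u),\qquad \eta=\frac{\tau\theta}{16}.
\]
Let $W=2|U|+2\sqrt d$.
Since $\E W<\infty$, we can fix an integer $R\ge1$ with
\begin{equation}\label{eq:R}
2\sum_{s\ge R}\Pb(W\ge s)\le\theta/8.
\end{equation}

\emph{Step 1: the path.}
Take $m$ with $\ell=\ell_m>R$, and concatenate three lattice paths.
\begin{itemize}
\item The \emph{entry} consists of the nodes $se_1$ with $R\le s<\ell$. They have label $0$.
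\item The \emph{core} is the labeled path of Lemma~\ref{lem:path}, shifted by $\ell e_1$. It ends at $\ell e_1+\ell e_2$.
\item The \emph{return} continues along three straight segments, to $-\ell e_1+\ell e_2$, then to $-\ell e_1$, and then to $-Re_1$. Its nodes have label $J_*$.
\end{itemize}
Call the nodes $x_1=Re_1,\dots,x_N=-Re_1$.
They are distinct, and at most $5\ell$ of them lie outside the core.
Since $(\ell/2)^d\le J_*\le(\ell+1)^d$, we have $N\le C_dJ_*$, where $C_d$ depends only on $d$.

Inequality \eqref{eq:distortion} holds for every pair of nodes, unless one lies on the entry and the other on the last segment of the return.
Indeed, a node on the entry has the same label as the first node of the core and is at least as far from every core node.
The same comparison holds between the first segment of the return and the last node of the core.
The other pairs with different labels, apart from pairs within the core, are at distance at least $\ell$, and $D(\ell)\ge J_*$.

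Let $Q_i$ be the half-open unit cube centered at $x_i$.
These cubes are disjoint and lie in the ball of radius $3\sqrt d\,\ell$.
From now on, $m$ is the largest even integer with $3\sqrt d\,\ell_m<L(\varepsilon)/b$.
For small $\varepsilon$, we then have $\ell\ge cL(\varepsilon)$ and $f_X\ge\varepsilon/b\ge\tau$ on every $Q_i$.

\emph{Step 2: the model.}
For $i<N$, choose $\cA_i\subset\{z:\mu(z)\in Q_i\}$ with $F_1(\cA_i)=\tau$, and let $\cA$ be the union of these sets.
Define $w_0(z)=w_c$ on $\cA$ and $w_0(z)=w_-+\eta$ elsewhere.
Let $P=F_\mar/w_0$, which is equivalent to a product measure because $f_U>0$. Put
\[
\bar\xi(z,y)=\theta\,\frac{\one_{Q_{i+1}}(y)-\one_{Q_i}(y)}{f_U(y-\mu(z))}\quad\text{for }z\in\cA_i,
\qquad \bar\xi(z,y)=0\quad\text{for }z\notin\cA,
\]
and $\bar w=w_0(1+\bar\xi)$.
The choice of $\theta$ gives $|\bar w-w_c|\le\omega/2$ on $\cA$.
For small $\varepsilon$, the values of $\bar w$ therefore lie in a compact subset of $(w_-,w_+)$.
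The measure $\bar wP=(1+\bar\xi)F_\mar$ has first marginal $F_1$.
By telescoping, its second marginal is $t+\tau\nu$, where
\[
\nu=\theta(\one_{Q_N}-\one_{Q_1}).
\]
This function does not depend on $\varepsilon$ or $\tau$, and $\nu/t$ is bounded because $t=f_X*f_U$ is bounded away from zero on compact sets.

Lemma~\ref{lem:exist} gives $w=\psi(v_1+v_2)$ such that $F:=wP$ has these same marginals.
Take the selection probability $p=1/w=G(-v_1-v_2)$.
This is an AN model with link $G$.
Since $pF=P$, its stayers have the conditional laws $K_z$, and $\pi=1/w_0$.

Write $F=(1+\xi)F_\mar$, where $\xi=w/w_0-1$.
We use only three properties of $\xi$:
\begin{equation}\label{eq:xi}
K_z\xi(z,\cdot)=0\ \text{ a.e.},\qquad |\xi|\le1\ \text{ for }z\in\cA,\qquad \int_{\cA^c}|\xi|\,dF_\mar\le2\eta.
\end{equation}
The first holds because $F$ has first marginal $F_1$.
The second holds because $|w-w_c|<\omega\le w_c$.
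The third follows from the first and from the bound $\xi>-\eta$ outside $\cA$.

\emph{Step 3: shortcuts carry little mass.}
Let $g(y)$ be the label of the node nearest to $y$, with ties broken by a fixed rule.
Set $\bar J(z)=J(x_i)$ on $\cA_i$ and $\bar J(z)=0$ outside $\cA$.
Almost everywhere, $g=0$ on $Q_1$ and $g=J_*$ on $Q_N$.
The first property in \eqref{eq:xi} then gives
\begin{equation}\label{eq:identity}
\int\{g(y)-\bar J(z)\}\,\xi\,dF_\mar=\tau\int g\nu=\tau\theta J_*.
\end{equation}
Let $z\in\cA_i$ and $y=\mu(z)+U$.
The node nearest to $y$ is within $2|y-x_i|\le W$ of $x_i$.
By Step 1, $|g(y)-\bar J(z)|\le D(W)$, except possibly when $x_i=\pm se_1$ with $s\ge R$ and $W\ge s$.
In that case the difference is at most $J_*$.
Since $\E D(W)<\infty$, we can fix $M>0$, independent of $m$, with $C_d\E(D(W)-M)_+\le\theta/8$.
Using \eqref{eq:R}, we obtain
\begin{equation}\label{eq:leak}
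\int_\cA(|g-\bar J|-M)_+\,dF_\mar
\le\tau N\E(D(W)-M)_++2\tau J_*\sum_{s\ge R}\Pb(W\ge s)\le\frac{\tau\theta J_*}4.
\end{equation}
Let $\clip(u)=\max\{-1,\min\{u,1\}\}$ and $\varphi_m=\clip((g-\bar J)/M)$.
Then $|g-\bar J-M\varphi_m|=(|g-\bar J|-M)_+$.
Combining \eqref{eq:xi}, \eqref{eq:identity}, and \eqref{eq:leak} yields
\begin{equation}\label{eq:bias}
M\int_\cA\varphi_m\,\xi\,dF_\mar\ge\tau\theta J_*-\frac{\tau\theta J_*}4-2\eta J_*\ge\frac{\tau\theta J_*}2.
\end{equation}

\emph{Step 4: one moment function for all scales.}
The core of level $m$ has first coordinates in $[\ell_m,2\ell_m]$, and $2\ell_m<\ell_{m+2}$.
The cores of different even levels are thus disjoint.
If $\mu(z)$ lies in the unit cube centered at a core node $x$ of an even level $m$ with $\ell_m>R$, define
\[
\varphi(z,y)=\clip\big((g(y)-J(x))/M\big),
\]
using the $g$ and $J$ of that level. Set $\varphi=0$ elsewhere.
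This function does not depend on $\varepsilon$ or $\tau$.
It agrees with $\varphi_m$ on all but at most $5\ell$ of the sets $\cA_i$.
By \eqref{eq:xi} and \eqref{eq:bias},
\[
F\varphi-F_\mar\varphi=\int\varphi\,\xi\,dF_\mar\ge\frac{\tau\theta J_*}{2M}-10\ell\tau-2\eta.
\]
Since $J_*\ge(\ell/2)^d$, $d\ge2$, and $\ell\ge cL(\varepsilon)$, the right-hand side is at least $c\tau L(\varepsilon)^d$ for small $\varepsilon$.
\end{proof}

\subsection{Optimal testing and confidence intervals}

Let $\hat T_n$ be the plug-in version of $T$.

\begin{assumption}\label{ass:est}
\begin{enumerate}[(i)]
\item $\TV(\hat F_\mar,F_\mar)+\TV(\hat F_2,F_2)=O_p(n^{-1/2})$.
\item The test rejects when $n\hat T_n>\hat c_n$, where $\hat c_n=O_p(1)$.
\end{enumerate}
\end{assumption}

Part (i) is the usual rate for smooth parametric specifications of $F_1$, $K$, and $F_2$ when the numbers of stayers and of refreshment units are of order $n$.
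Part (ii) is the scaling under which \citet{FK} obtain their null limit.
Define
\[
r_n=n^{-1/2}L(n^{-1/2})^d.
\]

\begin{theorem}\label{thm:test}
Fix $F_1$ and $K$ satisfying Assumption~\ref{ass:location}.
\begin{enumerate}[(i)]
\item Along any sequence of models that satisfies Assumptions~\ref{ass:index} and \ref{ass:est} and has $\Delta/r_n\to\infty$, the test rejects with probability tending to one.
\item Let $d\ge2$, let $G$ be regular, and let $\varphi$ be as in Theorem~\ref{thm:lower}.
There are $c,C>0$ such that, for all $a\in(0,1/b]$ and all large $n$, there are two AN models with link $G$ and the same law of the panel that have the following properties.
The first is MAR, and the second has $F\varphi-F_\mar\varphi\ge car_n$.
The rejection probabilities of any test under the two models differ by at most $Ca$.
Any interval that covers $F\varphi$ with probability at least $1-\alpha$ under both models has length at least $car_n$ with probability at least $1-2\alpha-Ca$ under the MAR model.
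\end{enumerate}
\end{theorem}

\begin{proof}
(i) Taking $\varepsilon=n^{-1/2}$ in \eqref{eq:modulus} gives $\Delta/r_n\le C(\sqrt n\,\delta+1)$, so $\sqrt n\,\delta\to\infty$.
Let $\hat\delta=\TV(\hat F_2,\hat t)$.
By \eqref{eq:T} and Assumption~\ref{ass:est}(i),
\[
(2n\hat T_n)^{1/2}\ge\sqrt n\,\hat\delta\ge\sqrt n\,\delta-O_p(1).
\]
The claim follows from Assumption~\ref{ass:est}(ii).

(ii) Take the second model from Theorem~\ref{thm:lower}, with $\varepsilon=n^{-1/2}$ and $\tau=a\varepsilon$.
For the first, take $F=F_\mar$ and $p(z,y)=\pi(z)$, with the same $\pi$.
This is an AN model with link $G$ because $\pi$ takes values in $(p_-,p_+)$.
The panel has the same law in both models.
The refreshment densities satisfy
\[
\KL(t+\tau\nu,t)\le\tau^2\int\nu^2/t\le Ca^2/n.
\]
By Pinsker's inequality, the two laws of the entire data set are within $Ca$ in total variation.
This proves the claim about tests.
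It also shows that, under the MAR model, the interval contains both values of $F\varphi$ with probability at least $1-2\alpha-Ca$.
\end{proof}

The two parts apply within a single model.
Let $F_1$ and $K$ be known, and let $F_2$ have density $t+\beta\nu$, with the scalar $\beta$ in a small interval around zero.
The share of refreshment units in $\{\nu>0\}$ gives a $\sqrt n$-consistent estimator of $\beta$, which we truncate to this interval.
Let $F_1^\circ$ be $F_1$ conditioned on $|X|\le1$.
The law $F_\mar+\beta F_1^\circ\otimes\nu$ has marginals $F_1,F_2$, and its density with respect to $F_\mar$ is $1+O(\beta)$ uniformly.
Hence
\begin{equation}\label{eq:Tsmall}
2T\le\KL(F_\an,F_\mar)\le C\beta^2.
\end{equation}
The null law of $n\hat T_n$ is thus tight and does not depend on $\pi$, so its exact critical values are bounded.
Assumption~\ref{ass:est} holds, and $r_n$ is the minimax separation rate in $\Delta$ over the mechanisms allowed by Assumption~\ref{ass:index}.
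Inequality \eqref{eq:Tsmall} also shows that raking does not remove the bias in Theorem~\ref{thm:lower}, since it changes the moment by only $O(\tau)$.

\begin{remark}
The lower bound on the length of confidence intervals is attained.
Suppose that \eqref{eq:modulus} holds with the same constants throughout the model, and that $e_n=O(n^{-1/2})$ bounds the sum in Assumption~\ref{ass:est}(i) with probability at least $1-\alpha$.
On that event $\delta\le\hat\delta+e_n$, so the intervals
\[
\hat F_\mar\varphi\ \pm\ 2\big\{e_n+C(\hat\delta+e_n+n^{-1/2})L(n^{-1/2})^d\big\}
\]
cover $F\varphi$ simultaneously for all $|\varphi|\le1$, whatever the link.
Under MAR, their length is $O_p(r_n)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A small Hellinger statistic limits the bias of IPW under every link, and no test detects biases of a smaller order uniformly.
With unbounded continuous data, however, this limit exceeds the standard error by a factor that grows with the dimension and with the tails of the first wave.

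Our lower bound is a worst case over the observed propensity $\pi$, which varies with $n$, and it uses the refreshment densities $t+\beta\nu$.
Narrower models may admit faster rates.
In particular, when the first-period, stayer, and refreshment distributions are all required to be normal, we prove only the upper bound.
The same is true for non-Gaussian location models with $d=1$.

\newpage
\part*{Appendix}
\appendix

\section{The Gaussian case}

Throughout this section, $F_\mar$ is a nondegenerate normal law.

\subsection{The rate in every dimension}

\begin{proposition}
Suppose that the cross-covariance matrix of $Z_1$ and $Z_2$ under $F_\mar$ has rank $d\ge1$.
Then the conclusions of Proposition~\ref{prop:location} and of Theorems~\ref{thm:lower} and \ref{thm:test} hold, for some $b\ge1$, with $L(\varepsilon)=\sqrt{\log(1/\varepsilon)}$.
In particular, $r_n\asymp n^{-1/2}(\log n)^{d/2}$, including for $d=1$.
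\end{proposition}

\begin{proof}
After an invertible affine transformation of $Z_2$, we have $Z_2=(X+U,U')$ under $F_\mar$.
Here $X$ is a nondegenerate normal vector in $\R^d$ that is affine in $Z_1$, and $(U,U')$ is standard normal and independent of $Z_1$.
The proof of Proposition~\ref{prop:location} applies unchanged.
For $d\ge2$, apply Theorem~\ref{thm:lower} with a selection probability that ignores $U'$, and multiply $\nu$ by the density of $U'$.
Theorem~\ref{thm:test} uses only these two results.
It remains to prove Theorem~\ref{thm:lower} for $d=1$, where we may again ignore $U'$.

On the line there is no room for a return path, so we replace it with one long jump.
Keep $\psi,w_\pm,w_c,\omega,\theta,\eta$ as before, and now let $Q_s=[s-\frac12,s+\frac12)$.
Fix an integer $R\ge2$ and a number $M>0$ with
\[
\sum_{s\ge1}\Pb(|U|\ge s+R-2)\le\theta/8,\qquad \E(|U|-M)_+\le\theta/8.
\]
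Let $\ell=\lfloor c_0\sqrt{\log(1/\varepsilon)}\rfloor$ and $\Lambda=1/f_U(\ell+R+1)\ge1$.
If $c_0$ is small enough, then for small $\varepsilon$ we have $\ell\ge R$ and $f_X\ge(1+\Lambda)\varepsilon$ on $[0,\ell+1]$.
For $\tau\le\varepsilon$, we can therefore choose disjoint sets $\cA_s\subset\{X\in Q_s\}$ of $F_1$-measure $\tau$, for $s=1,\dots,\ell$, and $\cA_*\subset\{X\in Q_\ell\}$ of $F_1$-measure $\Lambda\tau$.
Writing $x=\mu(z)$, define
\[
(w_0,\bar\xi)=
\begin{cases}
\big(w_c,\ \theta\{\one_{Q_{s-1}}(y)-\one_{Q_s}(y)\}/f_U(y-x)\big)&\text{on }\cA_s,\\[1mm]
\big(w_+-\omega/\Lambda,\ \theta\Lambda^{-1}\{\one_{Q_\ell}(y)-\one_{Q_{-R}}(y)\}/f_U(y-x)\big)&\text{on }\cA_*,\\[1mm]
(w_-+\eta,\ 0)&\text{elsewhere.}
\end{cases}
\]
On $\cA_*$ we have $-\omega/2\le w_0\bar\xi\le\omega/(2\Lambda)$.
Thus $\bar w=w_0(1+\bar\xi)$ again takes values in a compact subset of $(w_-,w_+)$.
As in Step 2, Lemma~\ref{lem:exist} gives an AN model $F=(1+\xi)F_\mar$ with link $G$ and second marginal $t+\tau\nu$, where $\nu=\theta(\one_{Q_0}-\one_{Q_{-R}})$.
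As before, $K_z\xi=0$ almost everywhere, $|\xi|\le1$ on $\cA=\bigcup_{s=1}^\ell\cA_s$, and the integral of $|\xi|$ outside $\cA\cup\cA_*$ is at most $2\eta$.
On $\cA_*$ we have $\xi\le\omega/\Lambda$, so the integral of $|\xi|$ there is at most $2\omega\tau$.

Let $g(y)=(\ell-y)_+\one\{y>1-R\}$, which takes values in $[0,2\ell]$. Then
\[
\int g\,\xi\,dF_\mar=\tau\int g\nu=\tau\theta\ell.
\]
The complement of $\cA\cup\cA_*$ contributes at most $4\eta\ell=\tau\theta\ell/4$ to the left-hand side.
The set $\cA_*$ contributes at most $C\tau$, since there $\xi\le\omega/\Lambda$ and $0\le g\le|U|+1$.
On $\cA$ we may subtract $\ell-x$ from $g$ without changing the integral.
With $\varphi(z,y)=\clip((x-y)/M)$ and $y=x+U$, we have, on $\cA_s$,
\begin{align*}
|g(y)-(\ell-x)-M\varphi(z,y)|\le{}&(|U|-M)_++(|U|+1-(\ell-s))_+\\
&+(\ell+|U|)\one\{|U|\ge s+R-2\}.
\end{align*}
The three terms account for clipping, for $y>\ell$, and for $y\le1-R$.
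Their expectations, summed over $s=1,\dots,\ell$, total at most $\theta\ell/4+C$.
Hence $M\int_\cA\varphi\,\xi\,dF_\mar\ge\tau\theta\ell/2-C\tau$.
The integral of $|\xi|$ outside $\cA$ is at most $C\tau$, so $F\varphi-F_\mar\varphi\ge c\tau\ell$ for small $\varepsilon$.
\end{proof}

For $d=1$, the biased moment is thus a familiar one. Up to sign and scale, it is the winsorized mean of the innovation $Z_2-\mu(Z_1)$.

\subsection{A dimension-free bound}

\begin{proposition}
Let Assumption~\ref{ass:index} hold, and suppose that the canonical correlations of $F_\mar$ are at most $\rho\in(0,1)$.
For every $\gamma\in(0,1-\rho^2)$, there is a constant $C$, depending only on $\rho$ and $\gamma$, such that $\Delta\le C\delta^\gamma$.
\end{proposition}

\begin{proof}
Let $q_1>1$ and $q_2=1+(q_1-1)/\rho^2$.
Gaussian hypercontractivity \citep{Nel} states that the function $Kh:z\mapsto K_zh$ satisfies $\|Kh\|_{L^{q_2}(F_1)}\le\|h\|_{L^{q_1}(t)}$ in every dimension.

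For an integer $N\ge1$, set $h_0=0$ and $h_N=1$, and choose threshold functions $h_i$ with $th_i=i/N$ for $0<i<N$.
Any two threshold functions are ordered pointwise, so $h_0\le\dots\le h_N$.
By Lemma~\ref{lem:threshold}, the points $z$ with $K_zh_i\in[1/4,3/4]$ for some $i$ contribute at most $4(N-1)\delta$ to $\Delta$.
Every other $z$ has $K_z(h_{i+1}-h_i)>1/2$ for some $i$.
By Markov's inequality and hypercontractivity, these points have $F_1$-measure at most
\[
\sum_{i=0}^{N-1}2^{q_2}\|h_{i+1}-h_i\|_{L^{q_1}(t)}^{q_2}\le2^{q_2}N^{1-q_2/q_1}.
\]
If $\delta=0$, let $N\to\infty$.
Otherwise, take $N=\lceil\delta^{-q_1/q_2}\rceil$ to obtain $\Delta\le(4+2^{q_2})\delta^{1-q_1/q_2}$.
Finally, $q_1/q_2\to\rho^2$ as $q_1\to\infty$.
\end{proof}

\section{The discrete case}

\begin{proposition}
Let Assumption~\ref{ass:index} hold, and suppose that $Z_1$ and $Z_2$ take at most $A$ and $B\ge2$ values, respectively. Then
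\[
\Delta\le\min\{A,B-1\}\,\delta\le\min\{A,B-1\}\sqrt{2T}.
\]
The first inequality is attained, with $\delta>0$, by an AN model.
\end{proposition}

\begin{proof}
For each $z$ with $\Delta_z>0$, let $h^z=\one\{\pi(z)/G_z(k)>1\}$, so that $F_zh^z-K_zh^z=\Delta_z$.
Each $h^z$ is the indicator of a nonempty proper lower level set of $k$.
There are therefore at most $N=\min\{A,B-1\}$ distinct functions among them.
For each such function $h$, Lemma~\ref{lem:threshold} gives $F_zh\ge K_zh$ for all $z$, and hence
\[
\delta\ge\sum_zF_1(z)(F_zh-K_zh)\ge\sum_{z:\,h^z=h}F_1(z)\Delta_z.
\]
Summing over $h$ and using \eqref{eq:T} proves the inequalities.

For attainment, let $F_1$ be uniform on $\{1,\dots,N\}$, and fix $u\in(0,1/2)$.
Let $F_z$ put mass $\frac12-u$ on $z$ and mass $\frac12+u$ on $z+1$.
On this support, set
\[
p(z,y)=\frac12\Big(\frac{1-2u}{1+2u}\Big)^{y-z},
\]
which is AN with the exponential link.
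Then $K_z$ is uniform on $\{z,z+1\}$, so $\Delta=u$.
The measure $F_2-t$ equals $-u/N$ at $1$, equals $u/N$ at $N+1$, and vanishes elsewhere.
Thus $\delta=u/N$.
\end{proof}

The constant does not depend on the cell probabilities or on the link.
On a fixed finite support, the proof of Theorem~\ref{thm:test}(i) therefore shows that the test detects every bias with $\sqrt n\,\Delta\to\infty$.

\end{document}
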